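\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Nearly linear opinion functions need not lead to consensus]{The Hegselmann-Krause dynamics need not lead to consensus from an opinion function which is nearly linear away from its endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the discrete-time Hegselmann-Krause dynamics for a continuum of agents. Every regular $C^1$ opinion function, a linear one for instance, when stretched over a long enough range, is close to a regular function which never reaches consensus. The slopes of the two functions differ by an arbitrarily small proportion, except on two end segments whose share of the agents tends to zero as the range grows. The perturbed function converges to a stable equilibrium with consecutive clusters just under two apart, and so do large random samples from it. We also show that a dense set of stable equilibria are limits of regular functions, and that consensus can fail for every initial range greater than one. The exactly linear case remains open.
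\end{abstract}

\maketitle

\section{Introduction}

A basic question in opinion dynamics is how a population can break into camps when everyone is willing to compromise and there are no camps to begin with. The bounded confidence model of Hegselmann and Krause \cite{HK}, or \emph{HK-model}, produces this effect readily in simulations, but proofs have been hard to come by. In the model, each of $N$ agents holds a real opinion. At every time step all agents move, simultaneously, to the average of the opinions they can \emph{see}, namely those at distance at most one from their own.

After finitely many steps the system reaches an \emph{equilibrium}. This consists of \emph{clusters} of agreeing agents, at positions $a_1<\dots<a_k$ more than one apart. Let $w_i$ be the \emph{weight} of the $i$th cluster, that is, its share of the agents, and put
\begin{equation}\label{eq:dr}
d_i=a_{i+1}-a_i,\qquad r_i=\frac{\min\{w_i,w_{i+1}\}}{\max\{w_i,w_{i+1}\}}.
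\end{equation}
The equilibrium is a \emph{consensus} if $k=1$, and \emph{stable} if $d_i\ge 1+r_i$ for all $i$. When many opinions are spread evenly over a long interval, one observes stable equilibria with $d_i$ roughly equal to two. This observation is known as the $2r$ conjecture.

To study it, Blondel, Hendrickx and Tsitsiklis \cite{BHT1,BHT2} passed to a continuum of agents. A state is now a non-decreasing function $x_t:[0,1]\to\mathbb R$, and
\begin{equation}\label{eq:update}
x_{t+1}(\alpha)=\frac1{|\mathcal N_t(\alpha)|}\int_{\mathcal N_t(\alpha)}x_t(\beta)\,d\beta,
\qquad \mathcal N_t(\alpha)=\{\beta:|x_t(\beta)-x_t(\alpha)|\le1\},
\end{equation}
where $|\cdot|$ denotes Lebesgue measure. Equilibria become step functions, which we identify if they agree almost everywhere. An increasing function is \emph{regular} if it and its inverse are Lipschitz. All our initial functions are also piecewise $C^1$, as is required in \cite{WH}. It is shown in \cite{BHT1,BHT2} that, if $x_0$ is regular and
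\begin{equation}\label{eq:overtwo}
x_t(1)-x_t(0)>2\quad\text{for all }t,
\end{equation}
then every $x_t$ is regular, and any equilibrium to which $x_t$ converges is stable. We call the left-hand side of (\ref{eq:overtwo}) the \emph{range} of $x_t$. It never increases.

Wedin and Hegarty \cite{WH} proved that a regular function satisfying (\ref{eq:overtwo}) exists. In their example the camps are present from the start: all but a fraction $10^{-8}$ of the agents lie on three narrow plateaus. They conjectured that a linear function of large range also satisfies (\ref{eq:overtwo}), and asked whether a regular function can violate (\ref{eq:overtwo}) and still avoid consensus. The later rigorous results on linear functions that we know of go in the opposite direction. Wedin \cite{W} showed, with computer assistance, that consensus is reached when the range is at most $5.2$ or is close to $6$. For a continuous-time variant of the model, fragmentation of nearly uniform opinions has been predicted by linearisation \cite{HoK}.

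Our main result is that, over a long range, consensus can be prevented by a small change to any smooth shape. The linear case is $y(\alpha)=\alpha$.

\begin{theorem}\label{thm:main}
Let $y$ be an increasing $C^1$ diffeomorphism of $[0,1]$ and let $\varepsilon>0$. There is a constant $K$ such that, for every $L\ge3K$, some regular $C^1$ function $x_0$ from $[0,1]$ onto $[0,L]$ has the following properties.
\begin{enumerate}
\item[(i)] $|x_0'-Ly'|<\varepsilon Ly'$ on $[K/L,\,1-K/L]$, and $\int_0^1|x_0'-Ly'|<\varepsilon L$.
\item[(ii)] $x_t(1)-x_t(0)>L-\varepsilon$ for all $t$.
\item[(iii)] $x_t$ converges almost everywhere to a stable equilibrium with $2-\varepsilon<d_i<2$ for all $i$.
\end{enumerate}
Properties (i)--(iii) are shared by every function sufficiently close to $x_0$ in the $C^1$ norm.
\end{theorem}

The same tools give an approximate converse to the stability theorem quoted above, and they answer the question from \cite{WH}.

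\begin{theorem}\label{thm:limits}
(i) Every equilibrium with at least three clusters and with $1+r_i<d_i<2$ for all $i$ is the almost everywhere limit of $x_t$, for some regular $x_0$ satisfying (\ref{eq:overtwo}). These equilibria are $L^1$-dense in the set of all stable equilibria.

(ii) For every $D>1$ and $\varepsilon>0$ there is a regular $x_0$ of range $D$ such that $x_t$ always has range greater than $D-\varepsilon$, and converges almost everywhere to a stable equilibrium with $\lceil D\rceil$ clusters.
\end{theorem}

Part (ii) is sharp. A range of at most one gives consensus in one step, and an interval of length $D$ has room for at most $\lceil D\rceil$ clusters.

The continuum is known to approximate large finite systems over bounded periods of time \cite{BHT2,W}. For our examples it also predicts the final outcome.

\begin{theorem}\label{thm:random}
In Theorem \ref{thm:main} and in Theorem \ref{thm:limits}(i), the function $x_0$ can be chosen so that the following holds. Let $\alpha_1,\alpha_2,\dots$ be independent and uniform on $[0,1]$, and start $N$ agents at $x_0(\alpha_1),\dots,x_0(\alpha_N)$. Almost surely, the equilibrium they reach is stable and has as many clusters as $x_\infty=\lim x_t$ for all large $N$, and its positions and weights converge to those of $x_\infty$.
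\end{theorem}

We prove Theorem \ref{thm:main} in Section \ref{sect:proof} and the other two theorems in Section \ref{sect:more}. Section \ref{sect:discuss} lists what is left open.

\section{Proof of Main Theorem}\label{sect:proof}

We first give local conditions which guarantee that a state converges to a nearby equilibrium. The mechanism is the one found in \cite[Lemmas 2.1--2.4]{WH}: flat parts of the opinion function make the steep parts steeper, and vice versa. Next we exhibit an exact periodic solution on the whole line, which leads from a nearly uniform distribution to clusters of equal weight exactly two apart. That limit is only marginally stable, so we perturb the solution to make the weights unequal and the distances smaller. Finally we cut it down to a finite interval, letting its amplitude grow slowly towards the ends.

\subsection{Preliminaries}
We allow the agents to be indexed by any interval, including $\mathbb R$. Let $\mu_t(E)=|x_t^{-1}(E)|$ be the distribution of opinions, and let $\rho_t$ be its density when there is one. Let $W_t(p)$ and $T_t(p)$ be the mass and the mean of $\mu_t$ on $[p-1,p+1]$, so that $x_{t+1}=T_t\circ x_t$. The map $T_t$ is non-decreasing, and it does not change when $\mu_t$ is multiplied by a constant. Hence the total mass need not be normalised. Since $u-T_t(p)$ has integral zero over $[p-1,p+1]$, we have for $p<q$
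\begin{equation}\label{eq:diff}
W_t(q)\bigl(T_t(q)-T_t(p)\bigr)=\int_{(p+1,q+1]}(u-T_t(p))\,d\mu_t(u)+\int_{[p-1,q-1)}(T_t(p)-u)\,d\mu_t(u).
\end{equation}
This is an integrated form of \cite[Lemma 2.5]{WH}.

\begin{lemma}\label{lem:local}
The restriction of $\mu_{t+1}$ to an interval $[c,c']$ is determined by the restriction of $\mu_t$ to $[c-2,c'+2]$. If the latter has a positive continuous density, so has the former. In that case $\rho_{t+1}$ depends continuously on $\rho_t$ in the uniform norms on these intervals, and $m^{-1}\le\rho_t\le m$ implies $m^{-3}\le\rho_{t+1}\le m^3$.
\end{lemma}

\begin{proof}
An agent neither sees nor moves further than a distance one, which gives the first statement. The rest follows from $\rho_{t+1}(T_t(p))=\rho_t(p)/T_t'(p)$ and
\[
W_t(p)T_t'(p)=(p+1-T_t(p))\rho_t(p+1)+(T_t(p)-p+1)\rho_t(p-1),
\]
in which the two coefficients are positive and sum to two.
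\end{proof}

\subsection{A criterion for convergence}
Let $0<\lambda\le\frac14$ and put $h=\lambda/8$, $\Lambda=6/\lambda^2$. Let $(a_i)$ be a finite or doubly infinite sequence with $1<d_i\le2$. In the finite case we always assume that every opinion lies within $\frac12$ of the convex hull of the $a_i$. The midpoints between consecutive $a_i$ divide the line into \emph{cells} $V_i\ni a_i$. Set
\[
I_i=[a_i-h,\,a_i+h],\qquad Z_i=[a_{i+1}-1-h,\,a_i+1+h].
\]
A measure $\mu$ is \emph{$(\lambda,\delta,e)$-concentrated at $a_i$, with error $\nu$}, if there is an interval $J_i\subseteq[a_i-\delta,a_i+\delta]$ such that $\mu(V_i\setminus J_i)\le\delta$ and, for all intervals $E$,
\begin{equation}\label{eq:conc}
|E|\le e\mu(E)+\nu\quad\text{if }E\subseteq J_i,\qquad\quad \mu(E)\le e|E|+\nu\quad\text{if }E\subseteq Z_i.
\end{equation}
We omit $a_i$ if this holds for all $i$, we omit $e$ if $e=\delta$, and we omit $\nu$ if $\nu=0$. A non-zero error is needed only for Theorem \ref{thm:random}. Without it, (\ref{eq:conc}) says that the density is at least $1/e$ on $J_i$ and at most $e$ on $Z_i$. The property is preserved on decreasing $\lambda$ or increasing $\delta$ and $e$. We call $\mu$ \emph{symmetric} if it has a positive continuous density on $\mathbb R$ which is even about every $a_i$, the $a_i$ being equally spaced and doubly infinite.

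\begin{lemma}\label{lem:trap}
Let $0<e\le\delta\le\lambda^2/300$ and let $\mu_0$ be $(\lambda,\delta,e)$-concentrated with error $\nu$. Suppose the cell masses $w_i=\mu_0(V_i)$ lie in $[\lambda,1/\lambda]$ and that, in the notation (\ref{eq:dr}), one of the following holds:
\begin{enumerate}
\item[(a)] $1+r_i+\lambda\le d_i\le2-\lambda$ for all $i$;
\item[(b)] $\mu_0$ is symmetric and $1+r_i+\lambda\le d_i\le2$ for all $i$;
\item[(c)] $\mu_0$ is symmetric and $d_i=2$ for all $i$.
\end{enumerate}
Put $e_t=(\Lambda e)^{2^t}/\Lambda$ and $\nu_t=(2\Lambda)^t\nu$. Then:
\begin{enumerate}
\item[(i)] As long as $\nu_t\le\delta$, the measure $\mu_t$ is $(\lambda,37\delta/\lambda,e_t)$-concentrated with error $\nu_t$, and $|\mu_t(V_i)-w_i|\le2\delta$.
\item[(ii)] In case (a) with $\nu=0$, $x_t$ converges almost everywhere to an equilibrium $x_\infty$ in which the stability inequalities are strict. It has one cluster for each $i$, lying within $37\delta/\lambda$ of $a_i$ and of weight within $2\delta$ of $w_i$. Apart from agents of measure at most $e_t$ for each $i$, we have $|x_{t+2}-x_\infty|\le26e_t/\lambda$.
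\item[(iii)] In cases (b) and (c) with $\nu=0$, suppose $m^{-1}\le\rho_0\le m$ and $\delta'>0$. Then $\mu_t$ is $(\lambda,\delta')$-concentrated for all $t$ beyond a time depending only on $\lambda$, $m$ and $\delta'$.
\end{enumerate}
\end{lemma}

The proof is by induction on $t$. Call $C_i=x_0^{-1}(J_i)$ the $i$th \emph{core}, so that $|C_i|\ge w_i-\delta\ge\lambda/2$. Let $A_i(t)=x_t^{-1}(I_i)$, and let $\bar A_i(t)$ be the average of $x_t$ over this set. The components of the complement of $\bigcup I_i$ are \emph{gaps}, and agents whose opinions lie in a gap are \emph{strays}. Note that $Z_i$ lies in the gap between $I_i$ and $I_{i+1}$. The assumptions at time $t$, which involve a number $b_t$, are as follows.
\begin{description}
\item[I] $C_i\subseteq A_i(t)$.
\item[II] The strays in each gap have measure at most $b_t$.
\item[III] $|\bar A_i(t)-a_i|+8b_t/\lambda\le h$.
\item[IV] $x_t(\beta)-x_t(\alpha)\le e_t(\beta-\alpha)+\nu_t$ for $\alpha<\beta$ in $C_i$.
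\item[V] $\mu_t(E)\le e_t|E|+\nu_t$ for all intervals $E\subseteq Z_i$.
\end{description}
The first half of (\ref{eq:conc}), with $E=(x_0(\alpha),x_0(\beta))$, gives IV at time zero. Conversely, letting $\alpha$ and $\beta$ approach the agents with opinions interior to $E$ from either side, we see that IV implies
\begin{equation}\label{eq:hull}
|E|\le e_t\mu_t(E)+\nu_t\quad\text{for all intervals $E$ in the convex hull of }x_t(C_i).
\end{equation}
Let $Y_i\supseteq I_i$ be the open interval between $Z_{i-1}$ and $Z_i$. For a first or last index, let $Y_i$ extend outwards to distance $\frac12$ from $a_i$, endpoint included.

\begin{lemma}\label{lem:absorb}
Assume I--III. If $p\in Y_i$, then $|T_t(p)-\bar A_i(t)|\le8b_t/\lambda$, and hence $T_t(p)\in I_i$. Consequently $A_i(t)\subseteq A_i(t+1)$, and every stray at time $t+1$ lay at time $t$ in the interval $Z_i$ of the same gap. Moreover $|\bar A_i(t+1)-\bar A_i(t)|\le9b_t/\lambda$.
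\end{lemma}

\begin{proof}
From $p$ one sees nothing of $I_{i\pm1}$ and, since $d_{i-1},d_i\le2$, all of $I_i$. One also sees strays of measure at most $2b_t$, each within distance two of $\bar A_i(t)$. As $|A_i(t)|\ge\lambda/2$, the first bound follows, and its consequences follow by monotonicity. The set $A_i(t+1)\setminus A_i(t)$ has measure at most $2b_t$, so including it changes the average by at most a further $2h\cdot2b_t/(\lambda/2)=b_t$.
\end{proof}

The next lemma is where stability enters. As noted in \cite{BHT2}, the inequality $d_i>1+r_i$ says that the lighter of two clusters cannot see their centre of mass.

\begin{lemma}\label{lem:steer}
Assume I--III and $w_i\ge w_{i+1}$. If $T_t(p)\in Z_i$, then $p\in Z_i$ and $p-1$ lies in the convex hull of $x_t(C_i)$. The mirror image of this statement holds if $w_i\le w_{i+1}$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:absorb} and monotonicity give $p\in Z_i$. For any point $p$ of $Z_i$, let $P$ and $Q$ be the measures of the parts of $C_i$ and $C_{i+1}$ seen from $p$. No other core is visible, and the remaining visible agents have measure at most $4\delta$. In case (a), one of $I_i$, $I_{i+1}$ is entirely visible, because $d_i\le2-2h$. In the symmetric cases, every $T_s$ is strictly increasing and fixes each $a_j$, so no agent ever changes sides of $a_j$. Since $p$ sees $a_i$ or $a_{i+1}$, it sees all agents of that core on the side nearer to $p$. In every case, therefore, $P+Q\ge\lambda/2-\delta\ge\lambda/3$. In particular $T_t$ is defined on all of $Z_i$.

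Let $\theta=P/(P+Q)$. Then
\[
|T_t(p)-(a_{i+1}-\theta d_i)|\le h+\frac{2\cdot4\delta}{\lambda/3}\le2h,
\]
so $T_t(p)\in Z_i$ implies
\begin{equation}\label{eq:theta}
0<d_i-1-3h\le\theta d_i\le1+3h.
\end{equation}
Thus $P>0$. Suppose $P=|C_i|$. In cases (a) and (b) we get $Q/P\le w_{i+1}/(w_i-\delta)\le r_i+h$. In case (c) we must have $p-1\le a_i$, hence $p+1\le a_{i+1}$, so $Q\le w_{i+1}/2$ and $Q/P\le\frac12+h$. In all cases $1+Q/P\le d_i-\lambda+h=d_i-7h$, whence $\theta d_i\ge1+7h/2$. This contradicts (\ref{eq:theta}). So $p$ sees some but not all of $C_i$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:square}
If I--V hold at time $t$, then IV and V hold at time $t+1$.
\end{lemma}

\begin{proof}
Note that $e_{t+1}=\Lambda e_t^2$ and $e_t\le1$. Let $p<q$ lie in $I_i$. In (\ref{eq:diff}) we have $W_t(q)\ge\lambda/2$, and both integrands are at most $1+2h<\frac32$. The domains of integration lie in $Z_i$ and $Z_{i-1}$, or else outside the range of opinions. By V,
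\begin{equation}\label{eq:contract}
T_t(q)-T_t(p)\le\Lambda\bigl(e_t(q-p)+\nu_t\bigr).
\end{equation}
Together with IV, this gives IV at time $t+1$.

Now let $E\subseteq Z_i$ be an interval, where we may suppose $w_i\ge w_{i+1}$, and let $p<q$ lie in $T_t^{-1}(E)$. By Lemma \ref{lem:steer}, the interval $F=(p-1,q-1)$ lies in the convex hull of $x_t(C_i)$. On $F$, the second integrand in (\ref{eq:diff}) is at least $d_i-1-2h\ge\lambda/2$. The first integral is non-negative and $W_t(q)\le3/\lambda$, so $\mu_t(F)\le\Lambda|E|$. By (\ref{eq:hull}), $q-p\le\Lambda e_t|E|+\nu_t$. Thus $T_t^{-1}(E)$ is a subinterval of $Z_i$ of at most this length, and V gives $\mu_{t+1}(E)\le\Lambda e_t^2|E|+2\nu_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trap}]
Put $b_0=2\delta$ and $b_{t+1}=e_t+\nu_t$. Since $\Lambda e_t\le\frac1{50}$, we have $b_0+\dots+b_t\le4\delta$ whenever $\nu_t\le\delta$. At time zero, $|\bar A_i(0)-a_i|\le2\delta$ and I--V hold. Lemmas \ref{lem:absorb} and \ref{lem:square} carry I, II, IV and V forward, using $|Z_i|\le1$ for II. They also give
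\begin{equation}\label{eq:drift}
|\bar A_i(t)-a_i|+\frac{8b_t}\lambda\le2\delta+\frac9\lambda\sum_{s\le t}b_s\le\frac{37\delta}\lambda<h,
\end{equation}
which is III. In particular $x_t(C_i)$ stays within $37\delta/\lambda$ of $a_i$. The cell $V_i$ always contains the opinions of $C_i$, and otherwise only those of non-core agents from the three initial cells $V_{i-1},V_i,V_{i+1}$. So (i) holds, with the convex hull of $x_t(C_i)$ in the role of $J_i$.

For (ii), the sets $A_i(t)$ increase and exhaust almost all agents. By Lemma \ref{lem:absorb}, $\bar A_i(t+1)$ is within $18e_t/\lambda$ of a limit, and $x_{t+2}$ is within $8e_t/\lambda$ of $\bar A_i(t+1)$ on $A_i(t+1)$. In the limit, $d_i$ has changed by at most $2h=\lambda/4$ and $r_i$ by at most $5\delta/\lambda<\lambda/4$. So the stability inequalities remain strict.

For (iii), fix $s$, depending only on $\delta'$, with $2b_s\le\delta'$. By Lemma \ref{lem:local}, $x_s$ has Lipschitz constant at most $m^{3^s}$. By (\ref{eq:contract}), each later step divides the Lipschitz constant on $A_i(s)$ by at least $50$. The set $A_i(s)$ has length at most $2/\lambda$ and contains the agent fixed at $a_i$. So $J_i=x_t(A_i(s))$ will do for large $t$.
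\end{proof}

\subsection{Periodic solutions}
For $\omega>0$, let $M_\omega$ be the increasing diffeomorphism of $\mathbb R$ which fixes the integers and satisfies
\[
\tan\frac{\pi M_\omega(\alpha)}2=\omega\tan\frac{\pi\alpha}2.
\]
Then $M_\omega\circ M_{\omega'}=M_{\omega\omega'}$. Regarded as an opinion function, $M_\omega$ has the density
\[
\phi_\omega(p)=M_{1/\omega}'(p)=\frac{\omega}{\sin^2(\pi p/2)+\omega^2\cos^2(\pi p/2)}.
\]
For $\omega\le1$, both $\phi_\omega$ and $M_\omega'$ take values in $[\omega,1/\omega]$. These are M\"obius maps of the circle and Poisson kernels, which are known to give exact solutions for coupled oscillators \cite{MMS}. They also do so here.

\begin{lemma}\label{lem:exact}
If $x_0=M_\omega$, then $x_t=T_t=M_{\omega_t}$ for all $t$, where $\omega_t=\omega^{2^t}$.
\end{lemma}

\begin{proof}
The density has period two, so $W_0=2$, and $\phi_\omega(p\pm1)=M_\omega'(p)$. The formula in the proof of Lemma \ref{lem:local} gives $T_0'=M_\omega'$, and $T_0(0)=0$ by symmetry. Hence $T_0=M_\omega$ and $x_1=M_{\omega^2}$. Now iterate.
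\end{proof}

For an odd positive integer $n$ and $0<\sigma\le1/(4n)$, put
\[
g(\alpha)=\sin^n\frac{\pi\alpha}2,\qquad\psi(\alpha)=\alpha+\sigma g(\alpha),\qquad\rho^{\omega,d}(p)=(\psi\circ M_{1/\omega})'(2p/d).
\]
Here $|\psi'-1|\le2n\sigma\le\frac12$. With respect to the points $a_i=id$, the density $\rho^{\omega,d}$ is symmetric, has mass $d$ on each $[a_i,a_{i+1}]$, and has cell masses $d(1+(-1)^i\sigma)$.

We shall use the following observation, for $\frac74\le d\le2$, $\delta\le\frac12$ and $32\omega\le\delta^3$:
\begin{equation}\label{eq:small}
\text{if }\tfrac12\phi_\omega\le\rho\le2\phi_\omega,\text{ then }\rho(2p/d)\text{ is }(\tfrac14,\delta,32\omega/\delta^2)\text{-concentrated at each }a_i=id.
\end{equation}
Indeed, $M_\omega'\le16\omega/\delta^2$ on $[-1+\delta/4,1-\delta/4]$, so we may take $J_0$ to be the image of this interval under $\frac d2M_\omega$. On $Z_0$ we have $|2p/d-1|\le\frac12$, and hence $\phi_\omega(2p/d)\le2\omega$. The other indices follow by translation.

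The next lemma shows that the imbalance between neighbouring cells survives for all time, however small the initial amplitude.

\begin{lemma}\label{lem:imbalance}
Let $0<\bar\omega<1$. There is an odd $n$ such that the following holds for all sufficiently small $\sigma\in(0,\frac1{100}]$. If $\rho_0=\rho^{\omega,2}$ with $0<\omega\le\bar\omega$, then $\gamma_t=\mu_t([0,1])$ satisfies
\[
1+\sigma/2\le\gamma_t\le1+3\sigma/2\quad\text{for all }t.
\]
Moreover, at some time bounded independently of $\omega$, case (c) of Lemma \ref{lem:trap} applies with $\lambda=\frac14$.
\end{lemma}

\begin{proof}
Index the agents so that $x_0=M_\omega\circ\psi^{-1}$. By symmetry every $x_t$ fixes the even integers, and $\Delta_t=x_t-M_{\omega_t}$ has period four. All norms are taken over one period. We have $\gamma_0=1+\sigma$ and $\gamma_t=\mu_{t+1}([0,T_t(1)])$. Hence $|\gamma_{t+1}-\gamma_t|$ is the $\mu_{t+1}$-mass between $1$ and $T_t(1)$. Also
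\begin{equation}\label{eq:T1}
T_t(1)=\frac12\int_0^2x_t=1+\frac12\int_0^2\Delta_t.
\end{equation}

To estimate $\Delta_t$, let $G=x_t^{-1}-M_{\omega_t}^{-1}$. Then $\|G\|_\infty\le\|\Delta_t\|_\infty/\omega_t$. Also $\|G\|_1=\|\Delta_t\|_1$, since both are the area between the two graphs. By Lemma \ref{lem:exact},
\[
2\bigl(T_t(p)-M_{\omega_t}(p)\bigr)=\int_{p-1}^{p+1}(u-T_t(p))\,dG(u).
\]
Integration by parts bounds $|T_t(p)-M_{\omega_t}(p)|$ by $|G(p+1)|+|G(p-1)|+\frac12\int_{p-1}^{p+1}|G|$. So $\|T_t-M_{\omega_t}\|\le3\|G\|$ in either norm. Writing
\[
\Delta_{t+1}=(T_t-M_{\omega_t})\circ x_t+(M_{\omega_t}\circ x_t-M_{\omega_t}\circ M_{\omega_t}),
\]
we obtain $\|\Delta_{t+1}\|_\infty\le4\|\Delta_t\|_\infty/\omega_t$ and, if $\rho_t\le2/\omega_t$, also $\|\Delta_{t+1}\|_1\le7\|\Delta_t\|_1/\omega_t$. Since $\|\Delta_0\|\le\sigma\|g\|/\omega$ in either norm,
\begin{equation}\label{eq:errors}
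\|\Delta_t\|_\infty\le4^t\sigma/\omega_t,\qquad\|\Delta_t\|_1\le7^t\sigma\|g\|_1/\omega_t.
\end{equation}
The first bound holds for all $t$, and the second provided $\rho_s\le2/\omega_s$ for all $s<t$.

We now choose the constants. Let $\delta_0=10^{-4}$, and take $\omega_*>0$ so small that
\[
96\cdot32\,\omega_*^{1/4}\le\delta_0^2\qquad\text{and}\qquad\omega_*^{1/4}\sum_{t\ge0}4^t\bar\omega^{2^t/4}\le\frac14.
\]
Let $t_*$ be the first time at which $\omega_t\le\omega_*$. It is at most $\bar t$, its value for $\omega=\bar\omega$. As $\|g\|_1\to0$ when $n\to\infty$, we can fix $n$ with $7^{\bar t}\omega_*^{-3}\|g\|_1\le\frac14$. For all small $\sigma$, the density $\rho_t$ is within a factor two of $\phi_{\omega_t}$ for all $t\le t_*$ and all $\omega\le\bar\omega$. This is clear if $t_*=0$, and otherwise follows from Lemma \ref{lem:local} and the compactness of $[\omega_*,\bar\omega]$.

For $t<t_*$ we have $\rho_{t+1}\le2/\omega_t^2$. So (\ref{eq:T1}) and (\ref{eq:errors}) give $|\gamma_{t+1}-\gamma_t|\le7^t\omega_*^{-3}\sigma\|g\|_1$. These terms sum to at most $\sigma/4$.

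At time $t_*$, by (\ref{eq:small}), case (c) of Lemma \ref{lem:trap} applies with $\lambda=\frac14$, $\delta=\delta_0$, $\Lambda=96$ and $\Lambda e\le\omega_{t_*}^{3/4}$. Therefore $\rho_t\le\omega_t^{3/4}$ on $Z_0=[1-\frac1{32},1+\frac1{32}]$ for all $t\ge t_*$. The cores stay within $148\delta_0$ of the even integers, and they cover the agents in $[0,2]$ up to measure $2\delta_0$. Hence $|T_t(1)-(2-\gamma_{t_*})|\le150\delta_0$. As $|\gamma_{t_*}-1|\le5\sigma/4\le\frac1{80}$, we get $T_t(1)\in Z_0$. Thus, for $t\ge t_*$,
\[
|\gamma_{t+1}-\gamma_t|\le\omega_{t+1}^{3/4}\cdot4^t\sigma/\omega_t=4^t\omega_t^{1/2}\sigma\le\omega_*^{1/4}\,4^t\bar\omega^{2^t/4}\sigma.
\]
These terms also sum to at most $\sigma/4$.
\end{proof}

With the weights unequal, there is room to shorten the period.

\begin{lemma}\label{lem:period}
Fix $\bar\omega,n,\sigma$ as in Lemma \ref{lem:imbalance} and put $\lambda_1=\sigma/10$. There is an $\eta\in(0,\sigma/20]$ with the following property. For all $\delta'>0$ and $\underline\omega\in(0,\bar\omega]$ there is a time $\tau$ such that, for all $\omega\in[\underline\omega,\bar\omega]$ and $d\in[2-2\eta,2]$, the $\tau$th update of $\rho^{\omega,d}$ is $(\lambda_1,\delta')$-concentrated at the points $id$, with cell masses alternately in
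\begin{equation}\label{eq:masses}
[2+\sigma/2,\,2+4\sigma]\quad\text{and}\quad[2-4\sigma,\,2-\sigma/2].
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_1=\lambda_1^2/300$ and $\omega'=\delta_1^3/32$. Call a state \emph{ready} if it is $(\lambda_1,\delta_1)$-concentrated and its cell masses satisfy (\ref{eq:masses}) with $\sigma/4$ to spare. If $\omega\le\omega'$ and $d\ge2-\sigma/10$, then $\rho^{\omega,d}$ is itself ready, by (\ref{eq:small}).

For $\omega\in[\omega',\bar\omega]$, Lemmas \ref{lem:imbalance}, \ref{lem:local} and \ref{lem:trap}(iii) give a common time $t_1$ at which the update of $\rho^{\omega,2}$ is $(\frac14,\delta_1/2)$-concentrated. Its cell masses $2\gamma_{t_1}$ and $4-2\gamma_{t_1}$ satisfy (\ref{eq:masses}) with $\sigma/2$ to spare. By Lemma \ref{lem:local}, as $d\to2$ the $t_1$th update of $\rho^{\omega,d}$ converges to that of $\rho^{\omega,2}$, uniformly on $[-4,4]$ and uniformly in these $\omega$. By periodicity only the indices $i=0,1$ need checking. So this update is ready for all $d\in[2-2\eta,2]$ if $\eta$ is small enough. This fixes $\eta$.

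Condition (\ref{eq:masses}) implies $r_i\le1-\sigma/3$, so $1+r_i+\lambda_1\le d$. Hence case (b) of Lemma \ref{lem:trap} applies to each of these ready states. Part (i) of that lemma shows that (\ref{eq:masses}) holds ever after. For $\omega\ge\underline\omega$ the ready densities are uniformly bounded above and below, so part (iii) supplies $\tau$.
\end{proof}

\subsection{The construction}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\varepsilon<1$. Let $f=(y^{-1})'$. Choose $\bar\omega$ close to one, then $n$, then $\sigma\le\varepsilon$, so that Lemma \ref{lem:imbalance} holds and $|\rho^{\bar\omega,d}-1|\le\varepsilon/4$. Take $\eta$ from Lemma \ref{lem:period}, and then $\lambda\le\eta$ with $2\lambda\le f\le1/(3\lambda)$. Put
\[
\delta=\lambda^2/300,\qquad\delta'=\lambda^2\delta/100,\qquad\underline\omega=(\delta')^3/32.
\]
Let $\tau$ be the corresponding time in Lemma \ref{lem:period}, and let $R=2\tau+4$.

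Let $H\ge4R$ be large and let $L\ge3H$. Below, $o(1)$ refers to $H\to\infty$ and is uniform in $L$ and in position. Write $L=kd$ with $k$ an integer and $2-2\eta\le d\le2-\eta$, and let $a_i=id$ for $0\le i\le k$. Let $\omega(p)$ equal $\underline\omega$ within distance $H/2$ of the ends of $[0,L]$, equal $\bar\omega$ on $[H,L-H]$, and interpolate linearly in between. Our initial density is
\[
\rho_0(p)=f(p/L)\,\rho^{\omega(p),d}(p),\qquad0\le p\le L,
\]
and $x_0$ is the inverse of its normalised distribution function. This is a regular $C^1$ function.

We claim that, for every $i$,
\begin{equation}\label{eq:claim}
\mu_\tau\text{ is $(\lambda,\delta)$-concentrated at }a_i,\qquad\lambda\le w_i\le1/\lambda,\qquad r_i\le1-\sigma/4,
\end{equation}
where $w_i=\mu_\tau(V_i)$. For a given $i$, this concerns only the restriction of $\mu_\tau$ to $[a_i-4,a_i+4]$. By Lemma \ref{lem:local}, that is determined by the restriction of $\mu_0$ to $S_i=[a_i-R,a_i+R]$.

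Suppose first that $S_i\subset(0,L)$. On $S_i$, the density $\rho_0$ differs by $o(1)$ from the periodic density $f(a_i/L)\rho^{\omega(a_i),d}$. By Lemma \ref{lem:period}, the $\tau$th update of the latter is $(\lambda,\delta'/(2\lambda))$-concentrated, with cell masses in $[3\lambda,5/(6\lambda)]$ and $r_i\le1-\sigma/3$. After translation by $a_i$, these periodic densities lie in a compact family of positive functions on $[-R,R]$ which does not depend on $H$ or $L$. So by Lemma \ref{lem:local}, the two $\tau$th updates have ratio $1+o(1)$ on $[a_i-4,a_i+4]$. This gives (\ref{eq:claim}) for large $H$.

Otherwise, $\rho_0$ agrees on $S_i$ with the density $\tilde\rho$ which equals $f(p/L)\rho^{\underline\omega,d}(p)$ on $[0,L]$ and vanishes elsewhere. By (\ref{eq:small}), $\tilde\rho$ is $(\lambda,\delta'/(2\lambda))$-concentrated. Its cell masses are $(1+o(1))f(a_j/L)d(1+(-1)^j\sigma)$, halved for $j=0$ and $j=k$. They therefore lie in $[3\lambda/2,5/(6\lambda)]$, and all their ratios $r_j$ are less than $1-\sigma$. Apply case (a) of Lemma \ref{lem:trap} to $\tilde\rho$, with $2\delta'/\lambda$ in place of $\delta$ and $e$, which leaves a factor four to spare. The $\tau$th update of $\tilde\rho$ is then $(\lambda,74\delta'/\lambda^2)$-concentrated, and its cell masses have changed by at most $4\delta'/\lambda=\lambda\delta/25$. This gives (\ref{eq:claim}) again.

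By (\ref{eq:claim}) we have $1+r_i+\lambda\le2-\sigma/5\le d\le2-\lambda$. So case (a) of Lemma \ref{lem:trap} applies to $\mu_\tau$, and $x_t$ converges to a stable equilibrium with one cluster within $\lambda/8$ of each $a_i$. This proves (iii). Since the range never increases, it is always at least $L-\lambda/4$, which proves (ii).

For (i), the mass of $[a_i,a_{i+1}]$ is $(1+o(1))\int_{a_i}^{a_{i+1}}f(p/L)\,dp$. So the total mass is $(1+o(1))L$, and $x_0/L=y+o(1)$. Whenever $H\le x_0(\alpha)\le L-H$, it follows that
\[
x_0'(\alpha)=\frac{(1+o(1))L}{\rho_0(x_0(\alpha))}=\frac{(1+o(1))Ly'(\alpha)}{\rho^{\bar\omega,d}(x_0(\alpha))}.
\]
Fix $H$ so large that (\ref{eq:claim}) holds and that this gives $|x_0'-Ly'|\le\varepsilon Ly'/2$. The remaining agents lie within $O(1/L)$ of $0$ or $1$, and they contribute $O(1)$ to the integral in (i), with constants independent of $L$. So (i) holds for a suitable $K\ge H$.

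Finally, take a function which is $C^1$-close to $x_0$, and scale its distribution to have the same mass as $\mu_0$. Its density is bounded, has nearly the same support as $\rho_0$, and is uniformly close to $\rho_0$ on the common support. The proof of (\ref{eq:claim}) then goes through with the room left to spare, if $\tilde\rho$ is replaced by the new density within distance $H/2$ of $0$ and $L$. So (ii) and (iii) persist, and (i) is an open condition.
\end{proof}

\section{Proofs of Theorems \ref{thm:limits} and \ref{thm:random}}\label{sect:more}

Both proofs use the following remark. Suppose that distributions with uniformly bounded supports converge weakly to the distribution $\mu_t$ of a regular function. Their distribution functions then converge uniformly, so their update maps converge uniformly to the continuous map $T_t$ near the support of $\mu_t$. Hence their updates converge weakly to $\mu_{t+1}$. If $x_0$ is regular and satisfies (\ref{eq:overtwo}), then every $x_t$ is regular \cite[Lemma 4]{BHT1}. So each $\mu_t$ depends weakly continuously on $\mu_0$ at such an initial state.

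\begin{proof}[Proof of Theorem \ref{thm:limits}]
Let $z^*\in\mathbb R^{2k}$, $k\ge2$, list the positions and weights of an equilibrium with $1+r_i<d_i<2$ for all $i$. Fix $\kappa\in(0,\frac12]$. For $z=(a_1,\dots,a_k,w_1,\dots,w_k)$ in a small closed cube $\mathcal Q$ centred at $z^*$, and for small $s>0$, consider the density
\[
\rho_0=s\,\mathbf 1_{[a_1-\kappa,\,a_k+\kappa]}+\sum_{i=1}^k\frac{w_i}{2s}\,\mathbf 1_{[a_i-s,\,a_i+s]}.
\]
Its opinion function is regular and piecewise linear. Fix $\lambda$ small enough, and take any $\delta\le\lambda^2/300$. For small $s$ and all $z\in\mathcal Q$, the density is $(\lambda,\delta/2)$-concentrated, and it satisfies the other hypotheses of Lemma \ref{lem:trap}(a) strictly. The positions and weights of its limit form a vector $\Phi(z)$. For small $s$, this is within $37\delta/\lambda$ of $z$ in each coordinate.

For (ii), take $k=\lceil D\rceil$ and $\kappa$ small. Space the $a_i$ equally from $\kappa$ to $D-\kappa$, so that $1<d_i<2$, and take $w_i$ proportional to $\zeta^i$ with $\zeta>0$ small. The construction with $z=z^*$ and $\delta$ small gives the result.

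For (i), let $k\ge3$. The limits then have range greater than two, so (\ref{eq:overtwo}) holds and each $\mu_t$ depends continuously on $z$. The convergence in Lemma \ref{lem:trap}(ii) is uniform in $z$, so $\Phi$ is continuous. For small $\delta$, the map $z\mapsto z-\Phi(z)+z^*$ sends $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(z)=z^*$. As mass is conserved, the corresponding $\rho_0$ has total mass one.

It remains to prove density. Given a stable equilibrium, dilate it slightly so that the stability inequalities are strict and no $d_i$ equals two. Divide each distance $d_i>2$ into $\lceil d_i\rceil-1$ equal parts, whose length lies in $(1,\frac32]$. Put clusters of weights $\zeta,\zeta^2,\dots$ at the points of division. Also put a cluster of weight $\zeta$ at distance $\frac32$ beyond each end, and renormalise. For small $\zeta$ the result has at least three clusters and satisfies $1+r_i<d_i<2$. It tends in $L^1$ to the dilated equilibrium as $\zeta\to0$.
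\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Take $x_0$ as constructed above. Let $\mu_t^N$ be the distribution of the $N$ agents at time $t$, scaled to have the same mass as $\mu_t$. Asymptotic notation now refers to $N\to\infty$, and constants may depend on $x_0$.

\smallskip\noindent\emph{Step 1: Lemma \ref{lem:trap} applies with error $\nu=N^{-2/3}$.}
Write $\mu_t^N\approx\mu_t$ on an interval if $\mu_t^N(E)-\mu_t(E)=o(|E|+\nu)$ uniformly over its subintervals $E$. It is enough to check this for $|E|\le\nu$. Almost surely $\mu_0^N\approx\mu_0$. To see this, cut the support into equal pieces of length about $N^{-3/4}$. Each has an expected number of agents of order $N^{1/4}$, so Chernoff's bound and the Borel--Cantelli lemma show that all the relative errors tend to zero. The rest of the proof is deterministic.

Suppose $\mu_t^N\approx\mu_t$ on $[c-2,c'+2]$, where $\rho_t$ is positive and continuous. Then $W_t^N\to W_t$ and $T_t^N\to T_t$ uniformly on $[c-1,c'+1]$. For $p<q$ in this interval with $q-p=o(1)$, formula (\ref{eq:diff}) gives
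\[
T_t^N(q)-T_t^N(p)=T_t'(p)(q-p)+o(q-p+\nu).
\]
So if $E\subseteq[c,c']$ and $|E|\le\nu$, the preimage of $E$ under $T_t^N$ is an interval within $o(1)$ of $T_t^{-1}(E)$, of length $|T_t^{-1}(E)|+o(\nu)$. It follows that $\mu_{t+1}^N\approx\mu_{t+1}$ on $[c,c']$.

Wherever $\mu_t^N\approx\mu_t$ and $\mu_t$ is concentrated, $\mu_t^N$ is concentrated for large $N$ with error $\nu$, and with the parameters $\delta$ and $e$ doubled. For Theorem \ref{thm:limits}(i), this shows that Lemma \ref{lem:trap}(a) applies to $\mu_0^N$. For Theorem \ref{thm:main}, it shows that $\mu_\tau^N$ satisfies (\ref{eq:claim}) with error $\nu$ when $S_i\subset(0,L)$. For the other indices, replace $\tilde\rho$ by $\mu_0^N$ within distance $H/2$ of the ends and use Lemma \ref{lem:trap}(i) as before. This multiplies the error only by the constant $(2\Lambda)^\tau$, which does not affect what follows. So Lemma \ref{lem:trap}(a) applies to $\mu_\tau^N$.

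\smallskip\noindent\emph{Step 2: few strays remain.}
Run the finite system for a further $\lceil\log_2\ln N\rceil+1$ steps. Throughout, $\nu_t=N^{-2/3+o(1)}$, while $e_t$ falls below $N^{-3}$ before the last step. So at the end the strays in each gap have mass at most $b=N^{-3/5}$, and there are $O(Nb)$ of them. Moreover $\bar A_i$ and $|A_i|$ are then within $o(1)$ of the position and weight of the $i$th cluster of $x_\infty$. Indeed, at any fixed time $t\ge1$ after the lemma first applies they converge to their continuum counterparts. By Lemma \ref{lem:absorb}, their subsequent change is $O(e_{t-1})$ in the continuum, and $O(e_{t-1})+o(1)$ up to the present time in the finite system.

\smallskip\noindent\emph{Step 3: the last strays cannot move the clusters.}
Restart the clock and let $B_i=A_i(0)$. Take $b_t=b$ from now on. By (\ref{eq:drift}), Assumption III holds at time zero with a margin independent of $N$. For as long as it holds, Lemma \ref{lem:absorb} maintains I and II. It also shows that each $\bar A_i(t)$ moves by $O(b)$ per step, and that the opinions in $B_i$ are $\bar A_i(t)+O(b)$ for $t\ge1$. Agents of $B_i$ who see the same strays at time zero agree ever after. So $B_i$ splits into $O(Nb)$ fixed blocks of consecutive agents, each of which moves as one from time one onwards.

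Let $D_i(t)=\bar A_{i+1}(t)-\bar A_i(t)$, where we may suppose $w_i\ge w_{i+1}$. Suppose that $t\ge1$ and that the gap between $I_i$ and $I_{i+1}$ contains a stray at time $t+3$. By Lemmas \ref{lem:absorb} and \ref{lem:steer}, this agent has opinion $\bar A_i(t)+1+O(b)$ at both times $t$ and $t+1$. At time $t$ it sees all of $B_{i+1}$, a final segment of $B_i$ of some mass $P$, and other agents of mass $O(b)$. Its update therefore gives
\[
\frac{|B_{i+1}|\,D_i(t)}{P+|B_{i+1}|}=1+O(b),\qquad\text{that is,}\qquad D_i(t)=1+\frac P{|B_{i+1}|}+O(b).
\]
The segment is a union of blocks, so $P$ belongs to a fixed set of $O(Nb)$ numbers. Thus $D_i(t)$ is confined to $O(Nb)$ fixed intervals of length $O(b)$, and it moves in steps of size $O(b)$. Hence it stays within $O(Nb^2)=O(N^{-1/5})$ of $D_i(0)$ for as long as the gap is occupied.

An empty gap stays empty, and it is wider than one, so it separates the system. Time thus splits into a bounded number of periods, in each of which the set of occupied gaps is constant. In one such period, consider a maximal run of clusters $i,\dots,j$ joined by occupied gaps. The run evolves on its own, so its lowest opinion cannot decrease and its highest cannot increase. After the first step of the period, these opinions are $\bar A_i(t)+O(b)$ and $\bar A_j(t)+O(b)$. The distances within the run are constant up to $O(N^{-1/5})$, so each of its clusters moves by $O(N^{-1/5})$ during the period.

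The total movement is therefore $O(N^{-1/5})$, and for large $N$ there can be no first time at which III fails. Every stray sees a core agent with a different opinion, so no strays remain once equilibrium is reached. The clusters are then the sets $A_i$, whose positions and weights are within $o(1)$ of those of $x_\infty$. Since $x_\infty$ satisfies the stability inequalities strictly, this equilibrium is stable for large $N$.
\end{proof}

\section{Discussion}\label{sect:discuss}

We have not proved that any exactly linear function avoids consensus. Nor can we remove the end segments from Theorem \ref{thm:main}, on which the slope of our function is far from $Ly'$. The difficulty is that the edge of a uniform distribution creates a disturbance which is not small, and which we cannot follow. On the other hand, Lemma \ref{lem:trap}(a) has explicit constants and concerns a single time step. A rigorous computation which verified it for one update of a linear function would settle the matter for that function.

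Theorem \ref{thm:limits} leaves open which stable equilibria with some $d_i\ge2$, or some $d_i=1+r_i$, are exact limits of regular functions. Our approximation fills long gaps with light clusters, and we do not know when these can be avoided. A case of particular interest is that of two equal clusters at distance exactly two, which is conjectured in \cite{WH} to arise from a linear function of critical range. Lemma \ref{lem:exact} shows that the periodic analogue of this state is a limit, and that it is reached from functions arbitrarily close to linear.

\end{document}
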